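# Cluster Trees on Manifolds under Unknown Noise of Any Size

Claude

*Autonomous unpublished manuscript*

> We study the recovery of the cluster tree of a density on an unknown $d$-dimensional manifold $M\subset\mathbb R^D$ from samples corrupted by additive noise of unknown distribution. We show that for generic $M$ with $D>5d$, the manifold, the density and the noise law are all identifiable up to translation. It suffices that the characteristic function of the noise does not vanish, which is the classical assumption for deconvolution with *known* noise. The noise may be arbitrarily large, asymmetric and dependent across coordinates, and it need not have any moments. For arbitrary bounded noise we prove identifiability whenever the diameter of the noise is below that of $M$, and this threshold is exact. In both cases we give a consistent estimator of the entire latent cluster tree. The main step is to show that a distribution on a generic manifold is determined by the way its characteristic function vanishes on $\mathbb R^D$.

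## 1 Introduction

Let $P$ be a distribution with density $f$ on a $d$-dimensional manifold $M\subset\mathbb R^D$. Its *cluster tree* is the hierarchy of connected components of the sets $\{f\ge\lambda\}$, $\lambda\ge0$. Since data rarely lie exactly on a manifold, we consider observations
$$Y_i=X_i+\eta_i,\qquad X_i\sim P,\quad \eta_i\sim\Phi,\qquad i=1,\dots,n,$$
with all variables independent. The goal is the cluster tree of the latent law $P$. None of $M$, $f$ and $\Phi$ is known.

This problem was introduced by Balakrishnan, Narayanan, Rinaldo, Singh and Wasserman [1]. They resolve clusters separated by a valley of width $\sigma$ and relative depth $\epsilon$, provided the noise radius is at most of order $\epsilon\min(\sigma,\epsilon\tau)$, where $\tau$ is the reach of $M$. For a fixed noise law, however small, this recovers only part of the tree. They contrast this with clutter noise, under which the whole tree is recovered. For general additive noise they suggest deconvolution, which requires knowing $\Phi$.

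We show that, generically, $\Phi$ need be neither known nor small. The characteristic function of the data is $\widehat P\,\widehat\Phi$, so noise can damp $\widehat P$ but cannot move its zeros. At high frequencies in a direction $\omega$, the function $\widehat P$ is close to a finite sum of waves, one for each point of $M$ at which $\omega$ is normal. The pattern in which these waves cancel turns out to determine the relative positions of those points and the ratios of the density at them.

### 1.1 Contributions

1. We prove that $P$ and $\Phi$ are identifiable when $M$ is in general position and $\widehat\Phi$ has a continuous phase. This class contains every law with a nonvanishing characteristic function, and it places no limit on the size or tails of the noise.
2. We prove the same for arbitrary bounded noise, the model of [1], up to the exact threshold at which the noise is as wide as $M$.
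3. We show that when $D>5d$, a small random perturbation of any smooth compact manifold is almost surely in general position.
4. We give an estimator that is consistent for the manifold, the latent law and the entire cluster tree.

### 1.2 Related Work

Consistency for cluster trees was formalized by Hartigan [2]. Chaudhuri and Dasgupta [3] gave finite sample guarantees, which were carried over to manifolds in [1]; see also Jiang [4]. Manifolds and singular distributions can be recovered under known noise [5, 6], or from uniform samples in a tube narrower than the reach [7]. Identifiability for mixtures on affine subspaces under parametric noise families is studied in [8].

The closest results for nonparametric unknown noise are those of Gassiat, Le Corff and Lehéricy [9] and of Capitao-Miniconi, Gassiat and Lehéricy [10], who treat low dimensional supports. They allow more general signals than we do, but the noise must split into two independent blocks of coordinates. We assume no such splitting. Delaigle and Hall [11] use the phase of the characteristic function to remove unknown symmetric noise in one dimension, under an indecomposability assumption on the signal.

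Separating the factors of a convolution by their Fourier zeros goes back to Lane and Bates [12], who used complex zeros for compactly supported images. Kobayashi [13] recovered planar convex domains from the asymptotics of such zeros; see also Bianchi [14]. Heavy-tailed noise leaves only the real zeros available, and most of our work concerns these. Treating exponential sums as polynomials follows Ritt [15].

## 2 Background and Assumptions

We fix $1\le d<D$ and write $\widehat\nu(\zeta)=\int e^{i\zeta\cdot x}d\nu(x)$.

**Definition 1.** A *manifold law* is a probability measure $P=f\operatorname{vol}_M$, where $M\subset\mathbb R^D$ is a compact $d$-dimensional submanifold without boundary, of class $C^{3d+1}$, and $f$ is a bounded, strictly positive Borel function.

For $Z\subset M$, let $Z_{M,\sigma}$ be the set of points of $M$ within distance $\sigma$ of $Z$. The next definition is from [1].

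**Definition 2.** Let $A,A'\subset M$ be connected and let $\lambda=\inf_{A_{M,\sigma}\cup A'_{M,\sigma}}f$. The two sets are *$(\sigma,\epsilon)$ separated* if some nonempty $S\subset M$ meets every path in $M$ from $A$ to $A'$ and satisfies $\sup_{S_{M,\sigma}}f<(1-\epsilon)\lambda$.

**Height functions.** For $\xi\ne0$ let $h_\xi(x)=\xi\cdot x$ on $M$. Its critical points are the points at which $\xi$ is normal to $M$. Call $\xi$ *Morse* if all of them are nondegenerate. By Sard's theorem, the Morse vectors form an open cone of full measure.

For Morse $\xi$, let $x_1,\dots,x_k$ be the critical points, $T_j$ the tangent spaces, and $H_j:T_j\to T_j$ the Hessians of $h_\xi$. Let $B_j$ be the symmetric $D\times D$ matrix equal to $-H_j^{-1}$ on $T_j$ and to zero on $T_j^\perp$. Its range is $T_j$. The points $x_j$ are locally $C^1$ functions of $\xi$, and implicit differentiation gives
$$\nabla_\xi(\xi\cdot x_j)=x_j,\qquad \partial x_j/\partial\xi=B_j.\tag{1}$$

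A critical point $x$ is a *fold* if the Hessian has a one-dimensional kernel and $h_\xi\circ\gamma$ has nonzero third derivative at $0$, where $\gamma$ is a curve in $M$ with $\gamma(0)=x$ and $\dot\gamma(0)$ spanning that kernel. We then put $T_x^+=T_xM+\mathbb R\ddot\gamma(0)$. Neither notion depends on the choice of $\gamma$.

**Definition 3.** A $C^\infty$ manifold $M$ is in *general position* if the following hold.

- **(G1)** For almost every $\xi$, any four critical points are affinely independent, and $\operatorname{rank}\sum_jq_jB_j\ge3d$ for every $q\in\mathbb Q^k$ with at least three nonzero entries.
- **(G2)** For almost every $(x_1,x_2,x_3)\in M^3$, some height function has folds at $x_1$ and $x_2$, is critical at $x_3$, has no degenerate critical point besides $x_1$ and $x_2$, and satisfies $\dim(T^+_{x_1}+T^+_{x_2}+T_{x_3}M)=3d+2$.

In particular, (G1) makes the tangent spaces at any three critical points linearly independent. We will use the fact that a sum of symmetric matrices with independent ranges has the direct sum of these ranges as its range.

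**Assumption 1.** $P$ is a manifold law, $M$ is in general position, and $f$ is continuous at almost every point.

**Definition 4.** A probability measure $\Phi$ on $\mathbb R^D$ has *continuous phase*, written $\Phi\in\mathcal N_{\rm ph}$, if $\{\widehat\Phi\ne0\}$ is dense in $\mathbb R^D$ and $e^{-i\psi}\widehat\Phi$ is real valued for some continuous $\psi:\mathbb R^D\to\mathbb R$. We write $\Phi\in\mathcal N_\theta$ if the support of $\Phi$ has diameter at most $2\theta$.

The class $\mathcal N_\theta$ contains all noise of radius $\theta$. The class $\mathcal N_{\rm ph}$ is closed under scaling and convolution, and it contains the following laws.

- Every law with $\widehat\Phi\neq0$ everywhere, since $\widehat\Phi$ then has a continuous logarithm. This covers all infinitely divisible laws, such as Gaussian, Student, skewed stable and compound Poisson noise.
- Every symmetric law with an exponential moment, such as the uniform law on a ball.
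- The law of $\sum_{l\le m}Z_lv_l$, for any vectors $v_l$ and independent scalars $Z_l$ with exponential moments. Indeed, if $\varphi$ is an analytic characteristic function on $\mathbb R$, then $\varphi/\bar\varphi$ extends continuously across the zeros of $\varphi$.

## 3 Identifiability on Manifolds

Throughout, primes mark the objects attached to a second manifold law $P'$.

**Theorem 5.** *Let $P$ satisfy Assumption 1. Let $P'$ be any manifold law such that $M'$ has no more connected components than $M$. Suppose that $P*\Phi=P'*\Phi'$, where either*

*(a) $\Phi,\Phi'\in\mathcal N_{\rm ph}$, or*

*(b) $\Phi,\Phi'\in\mathcal N_\theta$ and $2\theta<\operatorname{diam}M$.*

*Then $P'=P*\delta_y$ and $\Phi=\Phi'*\delta_y$ for some $y\in\mathbb R^D$.*

**Theorem 6.** *Let $D>5d$ and let $M_0\subset\mathbb R^D$ be any compact $C^\infty$ submanifold of dimension $d$ without boundary. Fix $s>0$ and put*
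$$g(x)=x+s\sum_{\beta\in\mathbb N^D}G_\beta\,x^\beta/\sqrt{\beta!},$$
*where the $G_\beta$ are independent standard Gaussian vectors in $\mathbb R^D$. Almost surely, if $g$ embeds $M_0$, then $g(M_0)$ is in general position.*

The probability that $g$ embeds $M_0$ tends to one as $s\to0$. We comment on the hypotheses of Theorem 5 before turning to its proof.

1. The competitor $P'$ need not be in general position. This is what later allows us to pass from identifiability to estimation.
2. General position cannot be dropped in (a). Uniform laws on two spheres of different radii both belong to $\mathcal N_{\rm ph}$, so either can be regarded as the noise in their convolution.
3. The threshold in (b) is exact for every $M$. If $2\theta\ge\operatorname{diam}M$, take two different densities on $M$ and put $\Phi=P'$ and $\Phi'=P$. This also shows that some restriction on the noise is unavoidable.
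4. The condition on components is needed. The law $\alpha=\frac23\delta_0+\frac13\delta_v$ is in $\mathcal N_{\rm ph}$, and $P*\alpha$ is a manifold law for large $v$. If both laws satisfy Assumption 1, the condition can be omitted in (a) by symmetry.

Part (a) follows from a statement that does not involve noise. Let $F,G:\mathbb R^D\to\mathbb C$ be $C^1$. A zero of $F$ is *regular* if $\operatorname{Re}\nabla F$ and $\operatorname{Im}\nabla F$ are linearly independent there. We say that $G$ *inherits the zeros of* $F$ if, at every regular zero of $F$, we have $G=0$ and $\nabla G\in\mathbb C\,\nabla F$.

**Theorem 7.** *Let $P$ satisfy Assumption 1, and let $P'$ be a manifold law such that $M'$ has no more components than $M$. If $\widehat{P'}$ inherits the zeros of $\widehat P$, then $P'$ is a translate of $P$.*

We first pass to high frequencies, where both transforms become finite exponential sums (Section 3.1). We then match these sums in a single direction (Section 3.2) and combine the directions (Section 3.3). Part (b) of Theorem 5 is proved in Section 4, and Theorem 6 in Section 6.2.

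### 3.1 Technical results

Fix $P$ and $P'$ as in the first sentence of Theorem 7. For a Morse unit vector $\omega$ define the complex measure
$$\mu=\sum_{j=1}^ka_j\delta_{x_j},\qquad a_j=(2\pi)^{d/2}\,\frac{f(x_j)}{|\det H_j|^{1/2}}\;e^{i\pi\operatorname{sgn}(H_j)/4},\tag{2}$$
where $\operatorname{sgn}$ is the signature. Define $\mu'$ from $P'$ in the same way. For $t,L>0$, let $\mathcal E_L(\omega,t)$ be the sum of
$$\sup_{\zeta\in\mathbb C^D,\ \|\zeta\|\le L}\big|t^{d/2}\widehat P(t\omega+\zeta)-\widehat\mu(t\omega+\zeta)\big|$$
and the same quantity for $P'$. The next lemma is an averaged stationary phase formula that needs no smoothness of the densities. It is proved in Section 6.1.

**Lemma 8 (High frequencies).** *For every $L$, as $N\to\infty$,*
$$\int_{\mathbb S^{D-1}}\frac1N\int_N^{2N}\min\{1,\mathcal E_L(\omega,t)\}\,dt\,d\omega\to0.$$

Let $\Gamma\subset\mathbb R^D$ be the additive group generated by the critical points of $h_\omega$ on $M$ and on $M'$, and let $\mathbb Q\Gamma$ be its span over $\mathbb Q$. The group $\Gamma$ is free of finite rank, so its characters form a torus $\mathbb T$. For $\chi\in\mathbb T$ and a finitely supported complex measure $\nu$ on $\Gamma$, put
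$$\nu^\chi(\zeta)=\sum_x\nu\{x\}\,\chi(x)\,e^{i\zeta\cdot x}.$$
With $\chi_t(x)=e^{it\omega\cdot x}$ we have $\widehat\nu(t\omega+\zeta)=\nu^{\chi_t}(\zeta)$.

**Lemma 9 (Good directions).** *There is a sequence $N_i\to\infty$ such that almost every unit vector $\omega$ has the following properties.*

1. *It is Morse for $M$ and $M'$, and it has the properties in (G1) for $M$.*
2. *There is a $\mathbb Q$-linear map $\mathsf B$ on $\mathbb Q\Gamma$ that sends each critical point of $M$ or $M'$ to its matrix $B_j$ or $B'_j$.*
3. *If $t$ is uniform on $[N,2N]$, the law of $\chi_t$ converges to Haar measure on $\mathbb T$ as $N\to\infty$.*
4. *For every $L$, $\ N_i^{-1}\int_{N_i}^{2N_i}\min\{1,\mathcal E_L(\omega,t)\}\,dt\to0$.*

We call such directions *good*.

*Proof.* Property 1 holds almost everywhere by assumption and Sard's theorem. Property 4 follows from Lemma 8 by passing to a diagonal subsequence.

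Near a vector that is Morse for both manifolds, list the critical points of both together as $z_l(\xi)$. Fix an integer vector $q$. The derivative of a $C^1$ function vanishes almost everywhere on the zero set of that function. Applying this twice and using (1), we get for almost every $\xi$
$$\xi\cdot\sum_lq_lz_l=0\ \Longrightarrow\ \sum_lq_lz_l=0\ \Longrightarrow\ \sum_lq_l\,\frac{\partial z_l}{\partial\xi}=0.$$
There are countably many $q$, and the statements are invariant under scaling of $\xi$. The second implication shows that $\mathsf B$ is well defined. The first shows that $\omega\cdot x\ne0$ for every nonzero $x\in\Gamma$, which gives property 3 by Weyl's criterion. ∎

If $\omega$ is good and $k\ge3$, then $x_1,\dots,x_k$ are linearly independent over $\mathbb Q$. Indeed, a relation $\sum q_jx_j=0$ gives $\sum q_jB_j=0$. Condition (G1) excludes this if $q$ has three or more nonzero entries, and independence of the tangent spaces excludes it if $q$ has one or two.

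**Lemma 10 (Passing to the limit).** *If $\widehat{P'}$ inherits the zeros of $\widehat P$, then every good $\omega$ has the property*
$$\mu'^{\chi}\text{ inherits the zeros of }\mu^\chi\text{ for every }\chi\in\mathbb T.\tag{3}$$

*Proof.* Fix $\chi$. By property 3, the proportion of $t\in[N_i,2N_i]$ for which $\chi_t$ lies in a given neighborhood of $\chi$ stays bounded away from zero. By property 4, the proportion with $\mathcal E_L>1/L$ tends to zero. Hence there are $t_n$ such that
$$t_n^{d/2}\widehat P(t_n\omega+\cdot)\to\mu^\chi,\qquad t_n^{d/2}\widehat{P'}(t_n\omega+\cdot)\to\mu'^\chi$$
locally uniformly on $\mathbb C^D$. The gradients converge as well.

By the inverse function theorem on a suitable two-dimensional plane, each regular zero of $\mu^\chi$ is a limit of regular zeros of the first sequence. At those points the second sequence vanishes and has a proportional gradient. Both facts pass to the limit. ∎

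### 3.2 Matching in one direction

Call a Morse direction *balanced* if $k\ge5$ and $2\max_j|a_j|<\sum_j|a_j|$. The inequality says that the $|a_j|$ are the side lengths of a planar polygon that is not contained in a line.

For $x\in M$ define a function $c_x$ on $\mathbb R^D$ by
$$c_x(y)=\begin{cases}f'(x+y)/f(x)&\text{if }x+y\in M'\text{ and }T_{x+y}M'=T_xM,\\0&\text{otherwise.}\end{cases}$$
This function depends on the point $x$ and not on any direction.

**Lemma 11 (Matching).** *If $\omega$ is good, is balanced and satisfies (3), then $c_{x_1}=\dots=c_{x_k}\not\equiv0$.*

*Proof.* Write characters as $\chi=e^{i\phi}$, where $\phi:\mathbb Q\Gamma\to\mathbb R$ is $\mathbb Q$-linear. By rational independence, the numbers $\phi_j=\phi(x_j)$ can be chosen freely. Put $w_j=a_je^{i\phi_j}$. We call two complex numbers parallel if their ratio is real.

*Step 1: the space of polygons.* The origin is a regular zero of $\mu^\chi$ exactly when $\sum w_j=0$ and $\sum w_jx_j$ is not a complex multiple of a real vector. Let $W\subset\mathbb R^k$ be the set of $(\phi_1,\dots,\phi_k)$ for which this holds.

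Wherever the $w_j$ are not all parallel, the equation $\sum w_j=0$ defines a manifold of dimension $k-2$, whose complexified normal space is spanned by $w$ and $\bar w$. This manifold is nonempty because $\omega$ is balanced, and $W$ is an open subset of it.

We claim that $W$ is nonempty. Suppose $\sum w_j=0$ but the zero is not regular. Then, for some angle $\gamma$, the vector $v=\operatorname{Im}(e^{i\gamma}w)\in\mathbb R^k$ satisfies $\sum v_j=0$ and $\sum v_jx_j=0$. Since four of the $x_j$ are affinely independent, $v$ lies in a fixed subspace of dimension at most $k-4$. The moduli $|w_j|$ are fixed, so $(\gamma,v)$ determines $w$ up to finitely many choices. Such $w$ therefore form a semialgebraic set of dimension at most $k-3$, which proves the claim.

Next, *no difference $\phi_i-\phi_j$ with $i\neq j$ is constant on a nonempty open subset of $W$.* Suppose that $\phi_1-\phi_2$ were. Then $(1,-1,0,\dots,0)$ would be a normal vector there, so at each point it would equal $\operatorname{Re}(Aw)$ for some $A\ne0$. This makes $w_3,\dots,w_k$ parallel throughout the subset. The subset would then have dimension at most $2<k-2$, which is impossible. In particular, $W$ contains a point at which no two $w_j$ are parallel.

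*Step 2: splitting $\mu'$.* Let $U$ be the rational span of the differences $x_i-x_j$. Write $\mu'=\sum_K\mu'_K$, where $\mu'_K\neq0$ is the part of $\mu'$ in a coset $K$ of $U$.

Add to $\phi$ a $\mathbb Q$-linear map $\psi$ that vanishes on $U$. This shifts all $\phi_j$ equally, so it preserves $W$, and it multiplies $\mu_K'^\chi(0)$ by $e^{i\psi(K)}$. As functions of $\psi$, these factors are distinct characters and hence linearly independent. By (3), it follows that
$$\mu_K'^\chi(0)=0\quad\text{for each }K,\text{ whenever }(\phi_j)\in W.\tag{4}$$

Two atoms of $\mu'_K$ differ by $\sum q_jx_j$, with $q$ rational and $\sum q_j=0$. Applying $\mathsf B$ shows that $\sum q_jB_j$ is a difference of two matrices of rank $d$. By (G1), $q$ has exactly two nonzero entries. So any two atoms differ by a rational multiple of some $x_i-x_j$.

By (4), $\mu'_K$ has more than one atom. If all its atoms differed by rational multiples of the same $x_i-x_j$, then (4) would confine $\phi_i-\phi_j$ to the discrete zero set of a nonzero exponential sum. Step 1 rules this out.

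Hence there are three atoms whose two differences from the first involve different pairs of indices. The third difference must also involve only two indices. So the pairs share one index, with equal coefficients there. After relabeling, the three atoms are $y+px_1$, $y+px_2$ and $y+px_3$, with $p\in\mathbb Q\setminus\{0\}$.

Any other atom is $y+\sum s_jx_j$ with $\sum s_j=p$, and subtracting $p$ from any one of $s_1,s_2,s_3$ must leave exactly two nonzero entries. If $s_1,s_2,s_3$ were all nonzero, this would force $s=(p,p,p,0,\dots,0)$, whose sum is not $p$. So one of them is zero, and then $s$ has a single nonzero entry. We conclude that
$$\mu'_K=\sum_jb_j\delta_{y+px_j}\quad\text{for some nonzero }b\in\mathbb C^k.$$

*Step 3: each part is a copy of $\mu$ or of its reflection.* By (4), $\sum b_je^{ip\phi_j}$ vanishes on $W$. Its gradient therefore lies in the complexified normal space, so at each point of $W$ there is $(A,C)\ne(0,0)$ with
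$$b_je^{ip\phi_j}=Aw_j+C\bar w_j,\qquad j=1,\dots,k.\tag{5}$$

Work near a point where no two $w_j$ are parallel. The equations for $j=1,2$ determine $A$ and $C$ from $\phi_1$ and $\phi_2$. Since $w_4$ and $w_5$ are not parallel, the implicit function theorem lets us vary $\phi_3$ within $W$ while adjusting only $\phi_4$ and $\phi_5$. Thus, with $A$ and $C$ fixed,
$$b_3e^{ip\phi_3}=Aa_3e^{i\phi_3}+C\bar a_3e^{-i\phi_3}$$
for all $\phi_3$ in an interval. Either $p=1$ and $C=0$, or $p=-1$ and $A=0$. By (5), $\mu'_K$ is a multiple of a translate of either $\mu$ or $\check\mu=\sum\bar a_j\delta_{-x_j}$.

*Step 4: excluding reflections.* We now have $\mu'=\mu*\alpha+\check\mu*\beta$, where the atoms of $\alpha$ lie in distinct cosets of $U$, as do those of $\beta$. For $(\phi_j)\in W$,
$$\nabla\mu'^\chi(0)=\alpha^\chi(0)\,\nabla\mu^\chi(0)+\beta^\chi(0)\,\overline{\nabla\mu^\chi(0)}.$$
At a regular zero, the two gradients on the right are linearly independent over $\mathbb C$. So (3) gives $\beta^\chi(0)=0$. Independence of characters, as in Step 2, then gives $\beta=0$. Hence the critical points of $M'$ are exactly the distinct points $x_j+y$, with $y$ an atom of $\alpha$.

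*Step 5: tangent spaces and densities.* Fix such a $y$ and let $E=\mathsf B(y)$. The matrix of $M'$ at $x_j+y$ is $B_j+E$. Its range is the tangent space $T'_j$ of $M'$ at that point.

The range $T_1\oplus T_2$ of $B_1-B_2$ is contained in $T_1'+T_2'$, so the two spaces are equal by dimension. The same holds for the other pairs. Therefore
$$T'_1\subset(T_1+T_2)\cap(T_1+T_3)=T_1,$$
and the range of $E$ lies in $T_1$. By symmetry it also lies in $T_2$, so $E=0$.

The tangent space and Hessian at $x_j+y$ thus equal those at $x_j$, and (2) gives $c_{x_j}(y)=\alpha\{y\}$. Conversely, suppose $c_{x_j}(y)\ne0$ for some $y$. Then $x_j+y$ is a critical point of $M'$ with tangent space $T_j$. Since the $T_i$ are distinct, $y$ is an atom of $\alpha$. So every $c_{x_j}$ equals $y\mapsto\alpha\{y\}$, and $\alpha\neq0$ because $\mu'\ne0$. ∎

### 3.3 From directions to the manifold

The density can make the amplitudes $|a_j|$ very unequal. We use folds to produce balanced directions for every density.

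**Lemma 12 (Balanced directions).** *For almost every $(x_1,x_2,x_3)\in M^3$, the three tangent spaces are independent, and there is a vector normal to all three that has a neighborhood consisting of balanced directions.*

*Proof.* Take a triple as in (G2), with height function $h_\xi$, such that $f$ is continuous at $x_1$ and $x_2$. Near $x_i$, for $i=1,2$, choose a parametrization $x(u,v)$ with $(u,v)\in\mathbb R\times\mathbb R^{d-1}$, $x(0)=x_i$, and $\partial_u$ spanning the kernel of the Hessian.

By the dimension condition in (G2), there is a vector $\xi_1$ normal to the three tangent spaces for which $\kappa_i=\xi_1\cdot\partial_u^2x(0)$, $i=1,2$, take any prescribed positive values. The three points remain critical for $\xi+s\xi_1$.

Near $x_i$, solve $\partial_vh_{\xi+s\xi_1}=0$ for $v$ and substitute. The resulting function of $u$ has derivative
$$u\,\big(\kappa_is+b_iu+O(s^2+u^2)\big),$$
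where the bracket is smooth, and $b_i\ne0$ because $x_i$ is a fold. For small $s>0$ there are thus exactly two critical points near $x_i$, at $u=0$ and at $u\sim-\kappa_is/b_i$. At both of them $|\det H|\sim C_i\kappa_is$, where $C_i>0$ does not depend on $\xi_1$.

Choose $\kappa_i=f(x_i)^2/C_i$. As $s\to0$, these four amplitudes tend to infinity in modulus, and the ratios of their moduli tend to one. The other critical points, which include $x_3$, are perturbations of nondegenerate ones and have bounded amplitudes. So $\xi+s\xi_1$ is balanced for small $s$. All nearby vectors are balanced too, because $f$ is bounded and is nearly constant near $x_1$ and near $x_2$. ∎

**Lemma 13 (Gluing).** *Let $0\le2\theta<\operatorname{diam}M$. Suppose that (3) holds for almost every balanced $\omega$ having two critical points on $M$ more than $2\theta$ apart. Then $P'$ is a translate of $P$.*

*Proof.* Take a triple as in Lemma 12 with $\|x_1-x_2\|>2\theta$, and consider $\xi\mapsto(x_1(\xi),x_2(\xi),x_3(\xi))$ near the vector given there. By (1), its derivative is $v\mapsto(B_1v,B_2v,B_3v)$. This is onto $T_1\times T_2\times T_3$, because the three spaces are independent.

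A submersion is locally a projection. So it maps a set of full measure onto a set containing almost every point of a neighborhood of the triple. By Lemma 11, almost every triple in that neighborhood satisfies $c_{x_1}=c_{x_3}\not\equiv0$.

Countably many such neighborhoods cover almost all triples with $\|x_1-x_2\|>2\theta$. Such pairs $(x_1,x_2)$ have positive measure. By Fubini's theorem there is an $x_1$ with $c_x=c_{x_1}\not\equiv0$ for almost every $x\in M$.

Pick $y$ with $c=c_{x_1}(y)>0$. Then $x+y\in M'$ and $f'(x+y)=cf(x)$ for almost every $x$. Taking closures gives $M+y\subset M'$. The set $M+y$ is compact and open in $M'$, so it is a union of components. Counting components gives $M'=M+y$, and comparing total masses gives $c=1$. ∎

*Proof of Theorem 7.* Apply Lemma 10, and then Lemma 13 with $\theta=0$. ∎

*Proof of Theorem 5(a).* Write $\widehat\Phi=re^{i\psi}$ and $\widehat{\Phi'}=r'e^{i\psi'}$ with $r,r'$ real, and put $u=e^{i(\psi-\psi')}$. From $\widehat P\,\widehat\Phi=\widehat{P'}\,\widehat{\Phi'}$ we get
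$$r\,u\,\widehat P\,\overline{\widehat{P'}}=r'\,|\widehat{P'}|^2.$$
The continuous function $u\widehat P\,\overline{\widehat{P'}}$ is therefore real on the dense set $\{r\ne0\}$, and hence everywhere.

Let $\xi$ be a regular zero of $\widehat P$, and let $\ell,\ell':\mathbb R^D\to\mathbb C$ be the differentials of $\widehat P$ and $\widehat{P'}$ at $\xi$. Evaluate the real function at $\xi+tv$, divide by $t$ and let $t\to0$. This shows that $u(\xi)\ell(v)\overline{\widehat{P'}(\xi)}$ is real for all $v$. Since $\ell$ is onto $\mathbb C$, we get $\widehat{P'}(\xi)=0$.

Dividing by $t^2$ instead gives the polynomial identity $u(\xi)\,\ell\,\overline{\ell'}=\overline{u(\xi)}\,\bar\ell\,\ell'$. The linear form $\ell$ is not proportional to $\bar\ell$, so it divides $\ell'$. Thus $\widehat{P'}$ inherits the zeros of $\widehat P$, and Theorem 7 gives $P'=P*\delta_y$. Finally, $\widehat P$ is analytic and so is nonzero on a dense set. Cancelling it gives $\Phi=\Phi'*\delta_y$. ∎

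## 4 Arbitrary bounded noise

The transform of a bounded noise law may have regular zeros of its own. We show by counting complex zeros that it has too few to account for those of $\widehat P$. Let $\mathbb C[\Gamma]$ be the ring of finitely supported complex measures on $\Gamma$ under convolution. It is a ring of Laurent polynomials.

**Lemma 14 (Divisibility).** *In case (b) of Theorem 5, $\mu$ divides $\mu'$ in $\mathbb C[\Gamma]$ for almost every $\omega$ with $k\ge3$ and $\max_{i,j}\|x_i-x_j\|>2\theta$.*

If $\mu'=\mu*\alpha$, then $\mu'^\chi=\mu^\chi\alpha^\chi$, so (3) holds. Theorem 5(b) therefore follows from Lemmas 13 and 14, on cancelling $\widehat P$ as before.

*Proof.* Suppose that divisibility fails on a Borel set $\Omega$ of such directions, all good, with positive measure.

*Step 1: $\mu^\chi$ has many zeros.* By Fubini's theorem we can shrink $\Omega$, keeping positive measure, and find a unit vector $e$ and $\theta_1>\theta$ such that on $\Omega$ the numbers $e\cdot x_j$ are distinct and span an interval longer than $2\theta_1$.

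We use a classical count [16]. Let $s_1<\dots<s_k$ and $b_j\neq0$. The zeros of $\sum b_je^{is_jz}$ lie in a horizontal strip depending only on the $s_j$ and $|b_j|$, and at least $(s_k-s_1)T/\pi-k$ of them have $|\operatorname{Re}z|\le T$. Zeros are counted with multiplicity.

After shrinking $\Omega$ again, we can thus fix $L$ such that $z\mapsto\mu^\chi(ze)$ has at least $2\theta_1L/\pi$ zeros in $|z|<L$, for all $\omega\in\Omega$ and all $\chi$.

*Step 2: these zeros are typically not shared.* Extend $x_1,\dots,x_k$ to a basis of $\mathbb Q\Gamma$. Divide the basis by an integer $m$ so that the lattice it generates contains $\Gamma$. In the corresponding variables, $\mu=\sum a_jZ_j^m$. This polynomial is irreducible for $k\geq3$, since it defines a smooth projective hypersurface. Hence $\mu$ is irreducible in $\mathbb C[\Gamma]$, and $\mu$ and $\mu'$ are coprime for $\omega\in\Omega$.

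Identify $\Gamma$ with $\mathbb Z^l$ and write $\chi=e^{i\phi}$ with $\phi\in\mathbb R^l$. Then $\mu^\chi(ze)=F(\phi+zb)$ and $\mu'^\chi(ze)=G(\phi+zb)$, for some $b\in\mathbb R^l$ and coprime trigonometric polynomials $F$ and $G$. The common zeros $(\phi,z)\in\mathbb C^{l+1}$ form an analytic set of dimension at most $l-1$.

Its fibers over real $\phi$ are discrete. By the finite mapping theorem [17], near each such point it projects onto an analytic set of dimension at most $l-1$, which meets $\mathbb R^l$ in a null set. So the open set $\mathbb T_0$ of characters for which the two functions have no common zero in $|z|\le L$ has full Haar measure.

*Step 3: the noise must supply them.* Let $n(\xi)$ be the number of zeros of $z\mapsto\widehat{\Phi'}(\xi+ze)$ in $|z|<L$. Fix $\omega\in\Omega$ and a compact subset of $\mathbb T_0$. Suppose $\chi_t$ lies in this subset and $\mathcal E_L(\omega,t)$ is small enough. By Rouché's theorem and compactness, $\widehat P(t\omega+ze)$ then has at least $2\theta_1L/\pi$ zeros in $|z|<L$, and $\widehat{P'}(t\omega+ze)$ vanishes at none of them.

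The identity $\widehat P\,\widehat\Phi=\widehat{P'}\,\widehat{\Phi'}$ holds on $\mathbb C^D$, so $n(t\omega)\ge2\theta_1L/\pi$. Put $\Omega_1=\{t\omega:\omega\in\Omega,\ 1\le t\le2\}$. By properties 3 and 4 of Lemma 9, along $N=N_i$,
$$\big|\{\xi\in\Omega_1:\ n(N\xi)<2\theta_1L/\pi\}\big|\to0.\tag{6}$$

*Step 4: the noise has too few zeros.* Translating $\Phi'$ does not change $n$, so we may assume that $|e\cdot x|\le\theta$ and $\|x\|\le R_0$ on its support. Then $|\widehat{\Phi'}(\xi+ze)|\le e^{\theta|\operatorname{Im}z|}$ for real $\xi$.

Fix $\rho>0$ and apply Jensen's formula on the disc of radius $R=\rho N+L$. A zero $z$ satisfies $|z-s|<L$ for real $s$ in an interval of length at most $2L$, and on that interval $|z|<|s|+L$. This gives
$$\frac1{2L}\int_{-\rho N}^{\rho N}n(N\xi+se)\log\frac R{|s|+L}\,ds\le\frac{2\theta R}\pi-\log|\widehat{\Phi'}(N\xi)|.\tag{7}$$

The function $e^{iR_0z}\widehat{\Phi'}(z\omega)$ is bounded by one in the upper half-plane and has modulus at least $e^{-2R_0}$ at $z=i$. Poisson's inequality yields
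$$\int_{\mathbb R}\frac{-\log|\widehat{\Phi'}(t\omega)|}{1+t^2}\,dt\le2\pi R_0$$
for every unit $\omega$. By dominated convergence in polar coordinates, the integral over $\Omega_1$ of the last term of (7) is $o(N)$.

Divide (7) by $N$, integrate over $\Omega_1$, and let $N=N_i\to\infty$. By (6),
$$\theta_1\int_{-\rho}^\rho|\Omega_1\cap(\Omega_1-se)|\,\log\frac\rho{|s|}\,ds\le2\theta\rho\,|\Omega_1|.$$
Now $\int_{-\rho}^\rho\log(\rho/|s|)\,ds=2\rho$, and $|\Omega_1\cap(\Omega_1-se)|\to|\Omega_1|$ as $s\to0$. Letting $\rho\to0$ gives $\theta_1\le\theta$, a contradiction. ∎

## 5 Cluster tree recovery under unknown noise

We fix the translation by centering $P$. For simplicity we take $M$ connected; any known number of components is handled identically.

Let $\mathcal F_K$ be the class of manifold laws with mean zero, density between $1/K$ and $K$, and connected support $M'\subset B(0,K)$ with the following property. Each $x\in M'$ is the center of a parametrization $\psi$ by the unit ball of $\mathbb R^d$ such that $\|\psi\|_{C^{3d+2}}\le K$, $\ \|\psi(u)-\psi(v)\|\ge\|u-v\|/K$, and the image of $\psi$ contains $M'\cap B(x,1/K)$.

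Every centered law on a smooth connected compact manifold, with density bounded above and away from zero, lies in $\mathcal F_K$ for large $K$. By the Arzelà–Ascoli theorem applied to finitely many parametrizations, every sequence in $\mathcal F_K$ has a subsequence converging weakly to a centered manifold law with connected support.

Let $Q_n$ be the empirical law of the $Y_i$, let $W_1$ be the Wasserstein distance, and let $v_d$ be the volume of the unit ball of $\mathbb R^d$.

> **Figure 1: Blind cluster tree algorithm.** The inputs are the sample, $d$, $K$ and a noise class $\mathcal N$.
>
> 1. Let $\mathcal S_n$ be the set of $P'\in\mathcal F_K$ for which some $\Phi'\in\mathcal N$ satisfies $|(P'*\Phi')(H)-Q_n(H)|\le n^{-1/4}$ for all half-spaces $H$. If $\mathcal S_n$ is empty, return the trivial tree.
> 2. Pick any $\widetilde P\in\mathcal S_n$, with support $\widetilde M$. Define $r$ by $r^{2d+2}=1/n+\sup_{P'\in\mathcal S_n}W_1(P',\widetilde P)$.
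> 3. On $\widetilde M$, put $\widetilde f(x)=\dfrac{d+1}{v_dr^d}\displaystyle\int(1-\|x-z\|/r)_+\,d\widetilde P(z)$.
> 4. For each $\lambda$, return the components of the graph $G_\lambda$ with vertex set $\{x\in\widetilde M:\widetilde f(x)\ge\lambda\}$ and edges between points at distance at most $r$.

A point $x\in\mathbb R^D$ is placed in the tree through a nearest point $\widetilde\pi(x)\in\widetilde M$.

**Theorem 15.** *Let $P\in\mathcal F_K$ satisfy Assumption 1, and let $\Phi\in\mathcal N$, where either*

*(a) $\mathcal N=\mathcal N_{\rm ph}$ and $\widehat\Phi\ne0$ on a dense subset of the regular zeros of $\widehat P$, or*

*(b) $\mathcal N=\mathcal N_\theta$ and $2\theta<\operatorname{diam}M$.*

*Then, almost surely, $W_1(\widetilde P,P)\to0$, $\widetilde M\to M$ in Hausdorff distance, and the following holds for every $\sigma,\epsilon>0$ once $n$ is large enough. For all $(\sigma,\epsilon)$ separated $A$ and $A'$, with $\lambda$ as in Definition 2, each of $\widetilde\pi(A)$ and $\widetilde\pi(A')$ lies in a single component of $G_{(1-\epsilon/2)\lambda}$, and these two components are different.*

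Two remarks explain the scope of the theorem.

1. The extra condition in (a) is automatic if $\widehat\Phi$ does not vanish. If $\Phi$ has an exponential moment, it holds for the law of $s\eta$ for all but countably many $s>0$, by analyticity along rays. In case (a) the algorithm receives no bound on the scale or tails of the noise.
2. The algorithm does not depend on $\sigma$ or $\epsilon$, so for continuous $f$ it recovers the entire tree in Hartigan's sense. Indeed, by compactness, two components of $\{f\ge\lambda\}$ lie in different components of $\{f\ge\lambda'\}$ for some $\lambda'<\lambda$. By uniform continuity, $S=\{f\le\lambda'\}$ then makes them $(\sigma,\epsilon)$ separated for some $\sigma,\epsilon>0$.

### 5.1 Stability

**Lemma 16.** *Under the hypotheses of Theorem 15, if $P_n\in\mathcal F_K$, $\Phi_n\in\mathcal N$ and $P_n*\Phi_n\to P*\Phi$ weakly, then $W_1(P_n,P)\to0$.*

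*Proof.* The $P_n$ have uniformly bounded supports, so the $\Phi_n$ are tight. It suffices to show that $P'=P$ for every subsequential weak limit $(P',\Phi')$. Such a limit satisfies $P'*\Phi'=P*\Phi$. In case (b), $\Phi'\in\mathcal N_\theta$, and Theorem 5 together with centering gives $P'=P$.

In case (a), $\Phi'$ may lie outside $\mathcal N_{\rm ph}$, so we use Theorem 7. Let $\xi$ be a regular zero of $\widehat P$ with $\widehat\Phi(\xi)\ne0$. Take a small two-dimensional disc centered at $\xi$, in a plane on which the differential of $\widehat P$ is invertible.

On its boundary, $\widehat P\,\widehat\Phi$ is nonzero and has winding number $\pm1$. The same is true of $\widehat P_n\widehat\Phi_n$ for large $n$. Since $\Phi_n$ has continuous phase, $\widehat\Phi_n$ has winding number zero there. So $\widehat P_n$ vanishes somewhere in the disc. Letting $n\to\infty$ and then shrinking the disc gives $\widehat{P'}(\xi)=0$.

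Taking difference quotients at $\xi$ now gives
$$\widehat\Phi(\xi)\nabla\widehat P(\xi)=\widehat{\Phi'}(\xi)\nabla\widehat{P'}(\xi).$$
The left side is nonzero, so the two gradients are proportional. Both conclusions extend by continuity to all regular zeros of $\widehat P$. Theorem 7 and centering give $P'=P$. ∎

### 5.2 Separation and Connectedness

*Proof of Theorem 15.* Half-spaces form a VC class, so almost surely $\sup_H|Q_n(H)-(P*\Phi)(H)|\le n^{-1/4}$ for all large $n$. Then $P\in\mathcal S_n$, and hence $W_1(\widetilde P,P)\le r^{2d+2}$. Uniform convergence on half-spaces implies weak convergence, by the Cramér–Wold theorem. Lemma 16 therefore gives $\sup_{P'\in\mathcal S_n}W_1(P',P)\to0$, so $r\to0$.

Below, constants depend only on $K$, $d$ and $D$. Laws in $\mathcal F_K$ give mass at least $cs^d$ to balls of radius $s\le1$ centered on their support. The Hausdorff distance between $M$ and $\widetilde M$ is thus at most $CW_1(\widetilde P,P)^{1/(d+1)}\le Cr^2$.

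Let $x\in M$ and $\tilde x\in\widetilde M$ be within $Cr^2$ of each other. The kernel in step 3 has Lipschitz constant $O(r^{-d-1})$. Replacing $\widetilde P$ by $P$ changes $\widetilde f(\tilde x)$ by $O(r^{d+1})$. Replacing $\tilde x$ by $x$ changes it by a further $O(r)$, because $P(B(x,2r))=O(r^d)$. The integral of the kernel over $M$ tends to one uniformly in $x$. Hence, uniformly,
$$\inf_{M\cap B(x,r)}f-o(1)\ \le\ \widetilde f(\tilde x)\ \le\ \sup_{M\cap B(x,r)}f+o(1).$$
Since $\epsilon\lambda\ge\epsilon/K$, the following holds for large $n$. The point $\tilde x$ is a vertex of $G_{(1-\epsilon/2)\lambda}$ if $x$ is within $\sigma-2r$ of $A\cup A'$, and it is not a vertex if $x$ is within $\sigma-2r$ of $S$.

*Connectedness.* Any two points of $A$ are joined by a chain in $A$ with steps at most $r/2$. Its image under $\widetilde\pi$ consists of vertices and has steps at most $r$. The same applies to $A'$.

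*Separation.* Suppose that a path in the graph joins $\widetilde\pi(A)$ to $\widetilde\pi(A')$. Replace its vertices by points of $M$ within $Cr^2$, starting in $A$ and ending in $A'$. Consecutive points are joined in $M$ by paths of length $O(r)$. The concatenated path meets $S$, so one of these points is within $O(r)$ of $S$. The corresponding point of $\widetilde M$ is then not a vertex, a contradiction. ∎

Large noise destroys the labels of individual observations, but moderate noise does not. Suppose that $\|\eta_i-\mathbb E\eta_i\|\le\theta<\min(\tau,\sigma/2)$, and let $\bar Y$ be the sample mean. Then $\widetilde\pi(Y_i-\bar Y)$ is within $Cr^2$ of a point $x\in M$ with $\|x-X_i\|\le2\theta+o(1)$. Projecting the segment $[X_i,x]$ onto $M$ gives a path that stays within $\|x-X_i\|$ of $X_i$, and the connectedness argument applies along it.

So, for large $n$, the sets $\{Y_i:X_i\in A\}$ and $\{Y_i:X_i\in A'\}$ are each placed in the correct cluster. This is the guarantee considered in [1], now under a bound on the noise that does not depend on $\epsilon$.

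## 6 Additional proofs

### 6.1 Proof of Lemma 8

It suffices to treat $P$. Suppose first that $f$ is the restriction of a smooth function. Apply the method of stationary phase [18, Theorems 7.7.1 and 7.7.5] with phase $h_\omega$ and amplitude $fe^{i\zeta\cdot x}$. For every Morse $\omega$ it gives
$$t^{d/2}\widehat P(t\omega+\zeta)=\widehat\mu(t\omega+\zeta)+o(1),$$
uniformly in $\|\zeta\|\le L$. Dominated convergence finishes this case.

For general $f$ we use a bound of Agmon–Hörmander type [19]. For $u\in L^2(M)$ write $\widehat u$ for the transform of $u\operatorname{vol}_M$. By Schur's test,
$$\int|\widehat u(\xi)|^2e^{-\|\xi\|^2/N^2}d\xi=(\pi N^2)^{D/2}\iint_{M\times M} u(x)\overline{u(z)}\,e^{-N^2\|x-z\|^2/4}\le CN^{D-d}\|u\|_2^2.$$
By the mean value inequality, the supremum of $|\widehat u(\xi+\zeta)|^2$ over $\|\zeta\|\le L$ is at most a constant times its integral over $\|\zeta\|\le L+1$. Applying the last display to $ue^{i\zeta\cdot x}$ and using polar coordinates, we obtain
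$$\int_{\mathbb S^{D-1}}\frac1N\int_N^{2N}t^d\sup_{\|\zeta\|\le L}|\widehat u(t\omega+\zeta)|^2\,dt\,d\omega\le C_L\|u\|_2^2.\tag{8}$$

Take smooth $f_m\to f$ in $L^2$ and almost everywhere. The map $(x,\omega)\mapsto\omega$ from the unit normal bundle to the sphere is a $C^1$ map between manifolds of equal dimension, so it sends null sets to null sets. Hence, for almost every $\omega$, the amplitudes (2) of $f_m$ converge to those of $f$.

Replacing $f$ by $f_m$ therefore changes the integral in Lemma 8 by an amount that tends to zero uniformly in $N$. For the $\widehat P$ term this follows from (8), and for the $\widehat\mu$ term from dominated convergence. ∎

### 6.2 Proof of Theorem 6

We use two facts. First, in local coordinates on $M_0$, the derivatives of $g$ up to any finite order at finitely many distinct points have a nondegenerate Gaussian law. This holds because polynomials interpolate any such data.

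Second, a Gaussian field with smooth paths on a manifold is almost surely Morse if its gradient has a nondegenerate law at every point. This is Bulinskaya's lemma [20, Chapter 6].

By Fubini's theorem, it suffices to verify (G1) almost surely for fixed $\xi$, and (G2) almost surely for a fixed triple of distinct points of $M_0$.

*Condition (G1).* The field $\xi\cdot g$ is independent of the projection $g^\perp$ of $g$ onto $\xi^\perp$. Condition on $\xi\cdot g$. It is almost surely Morse, say with critical points $u_j$ and coordinate Hessians $C_j$. The values $g^\perp(u_j)$ and the Jacobians $J_j=dg(u_j)=dg^\perp(u_j)$ have a joint density, and
$$B_j=-J_jC_j^{-1}J_j^\top.$$

Any four values are almost surely affinely independent, since $D-1\ge3$. For fixed $q$ with at least three nonzero entries, the condition $\operatorname{rank}\sum q_jB_j<3d$ is algebraic in the $J_j$. It fails when three Jacobians with $q_j\ne0$ have independent $d$-dimensional ranges and the others are zero, which is possible since $D-1\ge3d$. So it has probability zero. There are countably many $q$.

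*Condition (G2).* Fix $u_1,u_2,u_3$ and coordinates around each. Let $\mathcal J$ be the list of the $5d$ vectors
$$\partial_lg(u_i)\quad(i\le3,\ l\le d),\qquad\partial_1\partial_lg(u_i)\quad(i\le2,\ l\le d).$$
They are almost surely linearly independent. Since $D>5d$, we can choose a unit vector $\xi$ orthogonal to all of them, as a measurable function of $\mathcal J$. Then $h=\xi\cdot g$ is critical at the three points, and $\partial_1$ lies in the kernel of its Hessian at $u_1$ and at $u_2$.

Given $\mathcal J$, the field $h$ is Gaussian. Its covariance is that of one coordinate of $g$ conditioned on the same $5d$ derivatives. All its other derivatives therefore remain jointly nondegenerate. Almost surely, then:

- the Hessians at $u_1$ and $u_2$ have rank $d-1$, and $\partial_1^3h\ne0$ at both points;
- the Hessian at $u_3$ is invertible;
- $h$ is Morse on the complement of the three points.

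The space $T^+_{x_1}+T^+_{x_2}+T_{x_3}M$, with $x_i=g(u_i)$, is spanned by $3d+2$ of the vectors in $\mathcal J$. This gives the dimension condition. ∎

## 7 Discussion

For a generic manifold in high ambient dimension, the geometry of the latent distribution replaces knowledge of the noise. The entire cluster tree can be recovered under any fixed noise with a nonvanishing characteristic function, and under any bounded noise narrower than the manifold.

Our guarantees are asymptotic. We prove no rate of convergence, and the algorithm is not computationally efficient. No rate can hold uniformly over $\mathcal N_{\rm ph}$, because the scale of the noise is unrestricted. Logarithmic rates already arise for known Gaussian noise [5]. It remains open whether, for a fixed noise law, ignorance of that law worsens the rate.

We also do not know the smallest ambient dimension for which Theorem 5(a) holds generically. The bound $D>5d$ comes from producing two folds at once, while (G1) is generic as soon as $D>3d$.
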